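# Fitzpatrick's fixed point problem: a criterion in every Euclidean space, and the topology of compact solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzpatrick asked which monotone sets $A$ satisfy $A=G_{F_A}$. Call these sets fixed points. Bauschke, McLaren and Sendov found a sufficient condition, and proved that on the real line the fixed points are the closed connected monotone sets.

We first give a necessary and sufficient condition in every Euclidean space. We then determine what replaces connectedness for compact sets. A nonempty compact metric space is homeomorphic to a strictly monotone fixed point in some Euclidean space if and only if it is finite-dimensional, is cell-like, and satisfies a chain condition that we call the insertion property. For spaces that are locally connected or at most one-dimensional, both strictness and the insertion property may be omitted. In general they may not.

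**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 54C56, 54F15, 57Q40.

**Keywords:** Cell-like set, critical point, distance function, Fitzpatrick function, monotone set.

## 1 Fitzpatrick's problem: Introduction

Our standing assumption is that $X$ is a Euclidean space, identified with its dual. For $z=(x,x^*)$ and $w=(y,y^*)$ in $X\times X$, put
$$p(z)=\langle x|x^*\rangle,\qquad \lfloor z,w\rfloor=\langle x|y^*\rangle+\langle y|x^*\rangle .$$
A set $A\subset X\times X$ is *monotone* if $p(a-b)\ge0$ for all $a,b\in A$, and *strictly monotone* if the inequality is strict whenever $a\ne b$. Its *polar* [13] is $A^\mu=\{z \mid p(z-a)\ge 0\text{ for all }a\in A\}$. Monotone sets and compact spaces are assumed nonempty. We write $I=[0,1]$, and $B(x,r)$ for a closed ball.

**Definition 1.1** For a monotone set $A$, let
$$F_A(z)=\sup_{a\in A}\big(\lfloor z,a\rfloor-p(a)\big),\qquad G_{F_A}=\{(x,x^*)\mid (x^*,x)\in\partial F_A(x,x^*)\},$$
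and let $\Pi_A(z)$ be the set of minimizers of $p(z-\cdot)$ over $A$. We call $A$ a *fixed point* if $A=G_{F_A}$.

Fitzpatrick [3, Problem 5.2] asked for a characterization of the fixed points. The following is known.

**Fact 1.2** *Let $A$ be monotone.*

(i) *If $A=A^\mu\cap\overline{\operatorname{conv}}A$, then $A$ is a fixed point.*

(ii) *If $X=\mathbb R$, the converse holds, and both conditions mean that $A$ is closed and connected.*

(iii) *If $A$ is a fixed point, then $A=A^{\mu\mu}$.*

(iv) *If $A$ is compact, then*
$$G_{F_A}=\{z\mid z\in\operatorname{conv}\Pi_A(z)\}.\tag{1.1}$$

*Proof.* See [1, Theorem 7.4, Corollary 8.7, Propositions 6.10 and 6.2]. ∎

García Ramos, Martínez-Legaz and Simons [4, Section 3.1] carried the problem to symmetrically self-dual spaces and gave sufficient conditions there. Kramkov and Sîrbu described $\partial F_A$ in terms of $\Pi_A$, for maximal monotone sets in [9], and for closed monotone sets on the interior of $\operatorname{dom}F_A$ in [10, Lemmas 3.4 and 4.3].

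Our first aim is to replace Fact 1.2(i) by a necessary and sufficient condition, without assuming boundedness (Theorem 2.2). Our second and main aim is a higher-dimensional counterpart of Fact 1.2(ii). Theorem 6.2 classifies the compact strictly monotone fixed points up to homeomorphism, with the dimension of $X$ allowed to vary. Corollary 6.3 does the same, without strictness, for compact fixed points that are locally connected or at most one-dimensional.

Section 2 contains the criterion, and Section 3 its topological consequences. The converse is prepared in Sections 4 and 5 and proved in Section 6, which ends with examples.

## 2 Fitzpatrick's problem: A necessary and sufficient condition

For a convex combination $z=\sum\lambda_ia_i$, put $v=\sum\lambda_ip(a_i-z)$. Expanding $p$ gives, for every $w$,
$$\sum_i\lambda_ip(a_i-w)=p(z-w)+v,\qquad \sum_{i,j}\lambda_i\lambda_jp(a_i-a_j)=2v.\tag{2.1}$$

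**Proposition 2.1** *Formula (1.1) holds for every monotone set $A$ with $A=A^{\mu\mu}$.*

*Proof.* Put $\varphi(z)=\inf_{a\in A}p(z-a)$. Then $z\in G_{F_A}$ if and only if $\varphi(z)$ is finite and $\varphi(w)\le\varphi(z)+p(w-z)$ for all $w$. Thus (2.1) yields "$\supset$". For "$\subset$" we may translate $A$ and assume that $z=0\in G_{F_A}$. Put $t=\varphi(0)$.

Let $C=\{e\mid\lfloor e,w\rfloor\le0\text{ for all }w\in\operatorname{dom}F_A\}$ and $L=C\cap(-C)$. Note that $A\subset A^\mu\subset\operatorname{dom}F_A$. We have
$$a\in A,\ e\in C,\ \lfloor a,e\rfloor=p(e)=0\quad\Longrightarrow\quad a+e\in A,\ \ p(a+e)=p(a),\tag{2.2}$$
because $p(a+e-w)=p(a-w)-\lfloor e,w\rfloor\ge0$ for $w\in A^\mu$. If $e\in L$, then $F_A(e)=F_A(0)<\infty$, so $2p(e)=\lfloor e,e\rfloor=0$. Hence (2.2) applies to all $a\in A$ and $e\in L$.

Since $0$ minimizes $F_A$, the biconjugate theorem puts $(0,t)$ in the closed convex hull of the epigraph of $p|_A$. By Carathéodory's theorem, there are convex combinations of a fixed number of points of $A$ with
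$$\sum_i\lambda_i^ka_i^k\to0,\qquad \lambda_i^k\big(p(a_i^k)-t\big)\to0\quad\text{for each }i.$$
By (2.2), we may take all $a_i^k$ in a fixed linear complement $L'$ of $L$. For $w\in\operatorname{dom}F_A$,
$$\lfloor\lambda_i^ka_i^k,w\rfloor\le\lambda_i^k\big(F_A(w)+t\big)+o(1).\tag{2.3}$$
Suppose that $\max_i|\lambda_i^ka_i^k|$ is unbounded. Normalizing and passing to a subsequence gives vectors of $C\cap L'$, not all zero, with sum zero. They lie in $L$, which is impossible.

We may therefore assume that $\lambda_i^k\to\lambda_i$ and $\lambda_i^ka_i^k\to e_i$. If $\lambda_i>0$, then $a_i=e_i/\lambda_i$ belongs to $\Pi_A(0)$, since $A$ is closed. If $\lambda_i=0$, then $e_i\in C$ by (2.3). Put $e=\sum_{\lambda_i=0}e_i\in C$. The numbers $\lfloor e_i,e\rfloor$ are nonpositive and have sum zero, so all of them vanish. Thus $p(e)=0$, and (2.2) gives $a_i+e\in\Pi_A(0)$ whenever $\lambda_i>0$. Finally, $\sum_{\lambda_i>0}\lambda_i(a_i+e)=0$. ∎

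**Theorem 2.2** *Let $d=\dim X$. A monotone set $A$ is a fixed point if and only if $A=A^{\mu\mu}$ and the following holds. For all $a_0,\dots,a_{2d}\in A$ and convex weights $\lambda_0,\dots,\lambda_{2d}$ with $\sum_{i,j}\lambda_i\lambda_jp(a_i-a_j)>0$, there is $b\in A$ such that*
$$\sum_i\lambda_ip(a_i-b)<\sum_{i,j}\lambda_i\lambda_jp(a_i-a_j).\tag{2.4}$$

*Proof.* In the notation of (2.1), inequality (2.4) reads $p(z-b)<v$.

Let $A$ be a fixed point. Then $A=A^{\mu\mu}$ by Fact 1.2(iii). If $p(z-b)\ge v$ for all $b\in A$, then every $a_i$ of positive weight lies in $\Pi_A(z)$. Hence $z\in G_{F_A}=A$, and $b=z$ gives $v\le0$.

Conversely, assume the conditions and let $z\in G_{F_A}$. By Proposition 2.1, $z$ is a convex combination of $2d+1$ points of $\Pi_A(z)$. No $b$ satisfies (2.4) for this combination, so $v=0$. Now (2.1) gives $p(z-w)\ge0$ for $w\in A^\mu$, that is, $z\in A^{\mu\mu}=A$. The inclusion $A\subset G_{F_A}$ follows from (1.1). ∎

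**Remark 2.3** A *critical point* of a compact set $S\subset X$ is a point outside $S$ that lies in the convex hull of its nearest points in $S$; see [5].

(i) The set $A_S=\{(s,s)\mid s\in S\}$ is strictly monotone. By (1.1), it is a fixed point exactly when $S$ has no critical points.

(ii) Since $A_S^\mu$ contains the diagonal, the condition in Fact 1.2(i) forces $S$ to be convex. However, the union of two perpendicular segments with a common endpoint has no critical points. So that condition is necessary for all monotone sets exactly when $\dim X\le1$; compare [1, Open Problem 8.8].

(iii) Suppose that $S$ has no critical points, that $S_k\to S$ in the Hausdorff metric, and that $x_k$ is critical for $S_k$. Then $\operatorname{dist}(x_k,S_k)\to0$. Indeed, by Carathéodory's theorem, each cluster point of $(x_k)$ lies in the convex hull of its nearest points in $S$.

## 3 Compact fixed points: Necessary conditions

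A finite-dimensional compact metric space is *cell-like* if, once embedded in a Euclidean space, it is contractible in each of its neighborhoods. This does not depend on the embedding [11]. Such a space is connected, hence a continuum.

**Definition 3.1** Let $K$ be a compact metric space. An *$\eta$-chain* is a finite sequence whose consecutive terms are at distance less than $\eta$. An *$\varepsilon$-insertion* places a point of $K$ between two consecutive terms at distance less than $\varepsilon$. A pair $(a,b)$ is *$(\varepsilon,\eta)$-refinable* if finitely many $\varepsilon$-insertions turn it into an $\eta$-chain.

We say that $K$ has the *insertion property* if for every $\varepsilon>0$ there is $\delta>0$ such that all pairs at distance less than $\delta$ are $(\varepsilon,\eta)$-refinable for every $\eta>0$. We then say that $\delta$ *serves* $\varepsilon$.

The property is topological. When $\eta\le\varepsilon$, all intermediate sequences in a refinement are $\varepsilon$-chains. Allowing deletions as well leads to Plaut's weakly chained spaces [15], and (ii) below is analogous to [15, Proposition 33]. For the sets $A_S$, part (i) follows from the classical isotopy lemma [5].

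**Proposition 3.2** *Let $A$ be a compact fixed point.*

(i) *$A$ is cell-like.*

(ii) *If $A$ is strictly monotone, then it has the insertion property.*

*Proof.* (i): Put $\hat A=\{(a,p(a))\mid a\in A\}$, $C=\operatorname{conv}\hat A$ and $h(z,r)=r-p(z)$. At $w=\sum\lambda_i(a_i,p(a_i))$ we have $h(w)=v\ge0$, in the notation of (2.1). The derivative of $h$ at $w$ towards $(b,p(b))$ is $p(z-b)-v$. If $w$ is stationary for minimizing $h$ over $C$, then, as in Theorem 2.2, $z\in A$ and $v=0$. Thus the stationary points and the zeros of $h$ in $C$ are exactly the points of $\hat A$.

For small $\gamma>0$, the projected gradient map $R(w)=P_C(w-\gamma\nabla h(w))$ is continuous, fixes $\hat A$ pointwise, and strictly decreases $h$ elsewhere. Hence $h\circ R^k\downarrow0$ on $C$, uniformly by Dini's theorem. Contracting $\hat A$ in $C$ and applying $R^k$, with $k$ large, contracts $\hat A$ in any prescribed neighborhood.

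(ii): Given $\varepsilon$, choose $t>0$ so that $p(a-b)\le t$ implies $|a-b|<\varepsilon$ on $A$. Fix $\eta>0$. Refinability is an open condition, so the pairs with $p(a-b)\le t$ that are not $(\varepsilon,\eta)$-refinable form a compact set. Suppose that it is nonempty, and let $(a,b)$ minimize $p(a-b)$ on it. Then $a\ne b$, and (2.4) gives $c\in A$ with $p(a-c)+p(c-b)<p(a-b)$. Both $(a,c)$ and $(c,b)$ are refinable, hence so is $(a,b)$. This is a contradiction. ∎

The next observation is a simple case of Stallings folding [18].

**Lemma 3.3** *Label the points of a set by vertices of a tree, and call two points neighbors if their labels are equal or adjacent. Suppose that consecutive terms of $a_0,\dots,a_k$ are neighbors, that $a_0,a_k$ are neighbors, and that $k\ge2$. Then $a_{i-1},a_{i+1}$ are neighbors for some $i$.*

*Proof.* Otherwise the labels form a walk with neither pauses nor backtracking, and its ends are at distance $k$. ∎

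A continuum is *tree-like* if it maps onto finite trees with arbitrarily small fibers.

**Proposition 3.4** *Locally connected continua and tree-like continua have the insertion property. Continuous surjections preserve it.*

*Proof.* In the locally connected case, take fine chains in small connected sets.

In the tree-like case, take a map onto a tree with fibers of diameter less than $\varepsilon$. Subdivide the tree finely, and label each point by a vertex nearest to its image. Neighbors are then at distance less than $\varepsilon$, and sufficiently close points are neighbors. Join two neighbors by a fine chain, delete its interior points using Lemma 3.3, and reverse the deletions.

Finally, let $g\colon K'\to K$ be a continuous surjection, where $K'$ has the property. Every $a$ near a given $c\in K$ has a preimage near some preimage of $c$. By uniform continuity, $c$ has a neighborhood of diameter less than $\varepsilon$ in which all pairs $(a,c)$ are $(\varepsilon,\eta)$-refinable for every $\eta$. A Lebesgue number of this cover serves $\varepsilon$. ∎

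## 4 Compact fixed points: Auxiliary results on slitting a ball

We shall realize a given space as a limit of smooth balls without critical points, each obtained from its predecessor by cutting thin slits. This section shows that slits can imitate collapses of polyhedra.

Fix $m\ge3$, $n=2m+1$ and $N=n+1$. Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^N$, and let $\operatorname{pr}$ be the projection onto it. Polyhedra are compact, and PL means piecewise linear.

An *elementary collapse* passes from $P\cup B$ to $P$, where the *cell* $B$ is a PL ball and $B\cap P$ is a PL ball of one dimension less in $\partial B$. The rest of $\partial B$ is the *free face*. The symbol $\searrow$ denotes a finite sequence of elementary collapses. A polyhedron is *collapsible* if it collapses to a point.

**Fact 4.1**

(i) *A regular neighborhood of a collapsible polyhedron in a PL manifold is a PL ball. A PL ball collapses to every collapsible polyhedron in its interior.*

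(ii) *If $P\searrow P'$, there are arbitrarily fine triangulations in which $P$ collapses simplicially to $P'$, in order of decreasing dimension.*

(iii) *Every homeomorphism of the closed unit ball $\mathbb B\subset\mathbb R^N$, $N\ge6$, is a uniform limit of diffeomorphisms.*

*Proof.* (i): Use the regular neighborhood and combinatorial annulus theorems [16, Chapter 3]. (ii): See [6, Chapter II]. (iii): By [7] and the Alexander trick, the homeomorphism is isotopic to the identity or to a reflection. Now apply the controlled "concordance implies isotopy" theorem [8, Essay I, Theorem 4.1]: in dimension at least six, concordant smooth structures are related by a diffeomorphism arbitrarily close to the identity. ∎

**Definition 4.2** A topological embedding of an $N$-ball in $\mathbb R^N$ is *good* if its image is a smoothly embedded copy of $\mathbb B$ without critical points. A continuous map $z\colon W'\to W$ between $N$-balls is *admissible* if $e\circ z$ is a uniform limit of good embeddings whenever $e$ is a good embedding of $W$.

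Homeomorphisms are admissible, and so are compositions of admissible maps.

**Proposition 4.3** *Let $W',E\subset\mathbb R^N$ be PL $N$-balls whose intersection is a PL $(N-1)$-ball $D$ lying in both boundaries. Let $O$ be an open set meeting $D$. Then there is an admissible map $z\colon W'\to W'\cup E$ that is the identity outside $O$ and sends $W'\cap O$ into $O\cup E$.*

*Proof.* Let $s$ denote the last coordinate of $y\in\mathbb R^N$. Identify $W'\cup E$ with $\mathbb B$ so that $W'=\mathbb B^-=\mathbb B\cap\{s\le0\}$, $E=\mathbb B^+=\mathbb B\cap\{s\ge0\}$, and $B(0,2\rho)\subset O$ for some $\rho\in\,]0,1/2[$.

Glue $\mathbb B^-$ to $\mathbb B^+$ along the disc $D_\rho=\{s=0,\ |y|\le\rho\}$ only. Call the result $\hat W$, and let $q\colon\hat W\to\mathbb B$ be the natural map. Stretching the lower half of $B(0,2\rho)$ over its union with $\mathbb B^+$ gives a homeomorphism $\mathbb B^-\to\hat W$ that is the identity elsewhere. Let $z$ be its composition with $q$.

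It suffices to approximate $e\circ q$ by good embeddings, for each good $e$. By Fact 4.1(iii), we may assume that $e$ is a smooth embedding of a neighborhood of $\mathbb B$. Fix
$$C>\max_{\mathbb B}\|D^2e\|\,\|(De)^{-1}\|.$$
Since $\int_0^1ds/s=\infty$, there is a smooth even function $\beta$, equal to $\rho^2$ near $0$ and to $1$ outside $]-1,1[$, with $0\le s\beta'(s)\le\rho^2/C$. For $k>4/\rho$, put
$$\mathbb B_k=\{y\mid |y|^2\le\beta(ks)\}.$$
Rescaling horizontal slices shows that $\mathbb B_k$ is diffeomorphic to $\mathbb B$. Its lower half contains $\mathbb B\cap\{s\le-1/k\}$ and is star-shaped about every point within $\rho/4$ of $(0,-\rho/2)$. The radial homeomorphisms from $\mathbb B^-$ onto these halves, centered at $(0,-\rho/2)$, therefore converge uniformly to the identity. They fix $D_\rho$. Together with their reflections, they give homeomorphisms $\hat W\to\mathbb B_k$ converging to $q$.

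It remains to show that $e(\mathbb B_k)$ has no critical points for large $k$. Otherwise, by Remark 2.3(iii), a subsequence of critical points $x_k$ converges, together with all their nearest points, to some $e(y_0)$, where $\rho\le|y_0|\le1$. Define vector fields by
$$V(y)=-y_0-C(y-y_0),\qquad \tilde V(e(y))=De(y)V(y).$$
The derivative of $\tilde V$ at $e(y_0)$ is $u\mapsto-Cu-D^2e(y_0)[y_0,De(y_0)^{-1}u]$. By the choice of $C$,
$$\langle x-a\,|\,\tilde V(a)-\tilde V(x)\rangle>0\quad\text{for distinct $a,x$ near $e(y_0)$}.\tag{4.1}$$

Let $a=e(y)$ be a nearest point to $x_k$. The derivative of $|y|^2-\beta(ks)$ along $V$ is
$$2\langle y|V(y)\rangle-k\beta'(ks)V_N(y).$$
The first summand tends to $-2|y_0|^2\le-2\rho^2$. If the last coordinate of $y_0$ is nonzero, the second summand vanishes for large $k$. Otherwise it equals $Cks\beta'(ks)\le\rho^2$. So $V(y)$ points into $\mathbb B_k$ for large $k$, whence $\langle x_k-a|\tilde V(a)\rangle\le0$. Averaging over nearest points $a_i$ with $x_k=\sum\lambda_ia_i$ gives
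$$\sum\lambda_i\langle x_k-a_i\,|\,\tilde V(a_i)-\tilde V(x_k)\rangle\le0,$$
contrary to (4.1). ∎

Let $P$ be a collapsible polyhedron in a Euclidean space. Let $T$ be a triangulation of that space in which $P$ is a *full* subcomplex, meaning that it contains every simplex whose vertices it contains. Let $U_T(P)$ be the set of points whose barycentric coordinates at the vertices of $P$ have sum at least $1/2$. This is a regular neighborhood, hence a ball.

**Definition 4.4** For collapsible $P\subset\mathbb R^N$ and continuous $c\colon\mathbb R^N\to\mathbb R^N$, put
$$\Delta(P,c)=\lim_{\operatorname{mesh}T\to0}\ \inf\Big\{\max_{U_T(P)}|e-c|\ \Big|\ e\text{ is a good embedding of }U_T(P)\Big\}.$$

To see that the limit exists, let $f\ge0$ be affine on the simplices of $T$, zero on $P$, and bounded away from zero on the other vertices. In each simplex, rescale the segments joining its face in $P$ to the opposite face. For small $t$, this maps $\{f\le t\}$ homeomorphically onto $U_T(P)$ and preserves simplices. Passing to a common subdivision, we see that $U_T(P)$ and $U_{T'}(P)$ are homeomorphic by a map that moves points by at most the sum of the meshes.

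The number $\Delta(P,c)$ depends only on $c|_P$, so we also use it for maps defined only on $P$. It is $1$-Lipschitz in $c|_P$, and it is unchanged when $(P,c)$ is transported by a PL homeomorphism of $\mathbb R^N$. Taking for $f$ the sup-norm distance to $P$, we see that it may be computed with the neighborhoods $P+[-t,t]^N$ as $t\to0$. This has three consequences.

- **(Δ1)** $\Delta(I^N,e)=0$ for every good embedding $e$ of $I^N$.
- **(Δ2)** $\Delta(I^n,c)=\Delta(I^N,c\circ\operatorname{pr})$.
- **(Δ3)** If $P\subset\mathbb R^n$ and $\Delta(P,c)<\theta$, then for every sufficiently fine triangulation $T$ of $\mathbb R^n$ with $P$ full, some good embedding of $U_T(P)\times I$ is within $\theta$ of $c\circ\operatorname{pr}$.

The essential feature of the next estimate is that it does not depend on the number of cells.

**Proposition 4.5** *Let $P_k\searrow\dots\searrow P_0$ be elementary collapses in $\mathbb R^N$, where $P_j=P_{j-1}\cup B_j$ and $P_0$ is collapsible. Suppose that every $B_j$ meets $P_0$ and that $\operatorname{diam}c(B_j)\le\theta$. Then $\Delta(P_0,c)\le\Delta(P_k,c)+\theta$.*

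*Proof.* Choose $o_j\in B_j\cap P_0$. Take a fine triangulation in which all $P_j$ and $B_j$ are full and all $o_j$ are vertices. Let $T$ be its barycentric subdivision. Before subdivision, some edge of $B_j$ at $o_j$ is not in $P_{j-1}$. A full flag beginning with $o_j$ and this edge gives an $N$-simplex $\sigma_j$ of $T$. Its only vertex in $P_{j-1}$ is $o_j$, and it has a vertex in $B_j\setminus P_{j-1}$.

Fix $j$. Let $\lambda_0,\lambda_1,\lambda_2$ be the sums of the barycentric coordinates at the vertices in $P_{j-1}$, in $P_j\setminus P_{j-1}$, and outside $P_j$, respectively. Put
$$W'=\{\lambda_0\ge\tfrac12\}=U_T(P_{j-1}),\qquad E=\{\lambda_0\le\tfrac12,\ \lambda_2\le\tfrac14\},\qquad D=W'\cap E.$$
By uniqueness of regular neighborhoods of the face $B_j\cap P_{j-1}$ in $B_j$, the sets $B_j\cap\{\lambda_0\le\frac12\}$ and $B_j\cap\{\lambda_0=\frac12\}$ are PL balls. The sets $E$ and $D$ are their regular neighborhoods in the manifold $\{\lambda_0\le\frac12\}$ and in its boundary. Hence they are balls too. Apply Proposition 4.3 with $O=\operatorname{int}\sigma_j$, which meets $D$.

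Next, choose a face-preserving homeomorphism of the triangle of triples $(\lambda_0,\lambda_1,\lambda_2)$ that carries $\{\lambda_0\ge\frac12\}\cup\{\lambda_2\le\frac14\}$ onto $\{\lambda_2\le\frac12\}$. In join coordinates it induces a homeomorphism $W'\cup E\to U_T(P_j)$ that preserves open simplices.

We obtain an admissible map $z_j\colon U_T(P_{j-1})\to U_T(P_j)$. Each point either stays in its open simplex, or jumps from $\operatorname{int}\sigma_j$ to an open simplex having a vertex in $B_j\setminus P_{j-1}$. The latter simplex is not $\sigma_l$ for any $l>j$. Consequently, each point jumps at most once under $z=z_k\circ\dots\circ z_1$. Thus $|c\circ z-c|\le\theta+o(1)$ as the mesh tends to zero, and the admissibility of $z$ gives the result. ∎

**Corollary 4.6** *Let $e$ be a good embedding of $I^N$ and let $\theta>0$. There is a continuous map $s\colon I^n\to I^N$ with $\theta$-dense image such that $|\operatorname{pr}\circ s-\operatorname{Id}|<\theta$ and $\Delta(I^n,e\circ s)<\theta$.*

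*Proof.* Give the $(x_1,x_N)$-square a fine square grid. Join its vertical lines alternately along the top and the bottom to form an arc $J$. The square collapses to $J$, each column being removed square by square from its open end. Multiply each step by the grid cells of $I^{n-1}$, in order of decreasing dimension. This gives $I^N\searrow J\times I^{n-1}$ through small cells that meet $J\times I^{n-1}$.

Let $s$ be the product of the constant-speed parameterization of $J$, from left to right, with the identity of $I^{n-1}$. By the planar PL Schoenflies theorem, $s$ extends to a PL homeomorphism of $\mathbb R^N$. Apply (Δ1) and Proposition 4.5. ∎

## 5 Compact fixed points: Tight maps

In Proposition 4.5, every cell must touch the final polyhedron. The following notion allows us to arrange this.

**Definition 5.1** Let $\Omega$ be a compact metric space and $f\colon\Omega\to I^n$ a continuous map. A *$\delta$-relation* for $f$ is a symmetric relation $\sim$ on $\Omega$ that contains a neighborhood of the diagonal and satisfies
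$$a\sim c\sim b\ \text{ and }\ |f(a)-f(b)|<\delta\quad\Longrightarrow\quad a\sim b.\tag{5.1}$$
We call $f$ *$\delta$-tight* if, for every $\delta$-relation, there is a function $\sigma\colon I^n\to\Omega$, not necessarily continuous, such that $|f(\sigma(x))-x|<\delta$ for all $x$, and $\sigma(x)\sim\sigma(y)$ whenever $|x-y|$ is sufficiently small.

In particular, a $\delta$-tight map has $\delta$-dense image. Step 2 below is modeled on the classical trading of cells in simple homotopy theory.

**Proposition 5.2** *Suppose that $\Delta(I^n,c)<\theta$. The following holds for all sufficiently small $\delta>0$. Let $P$ be a collapsible polyhedron of dimension at most $m$. Let $\pi\colon P\to I^n$ be continuous, with $\pi|_K$ $\delta$-tight for some compact $K\subset P$. Then $P$ can be PL embedded in $\mathbb R^n$ so that $\Delta(P,c\circ\pi)<\theta$.*

*Proof. Step 1: enlarging $P$.* Triangulate $P$ finely. Place its vertices in general position in the interior of $I^n$, so that $|v-\pi(y)|<\delta$ whenever $v$ is a vertex of a simplex containing $y$. Since $n=2m+1$, this defines an embedding. It is within $\delta$ of $\pi$, and its edges are shorter than $2\delta$.

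As long as two nonadjacent vertices at distance less than $10\delta$ have a common neighbor, add the edge between them and the resulting triangle. This ends with an embedded complex $P_1\searrow P$ on the same vertices. Write $u\sim v$ for vertices that are equal or adjacent in $P_1$. Then
$$v_0\sim v_1\sim\dots\sim v_k\ \text{ and }\ \max_i|v_i-v_0|<10\delta\quad\Longrightarrow\quad v_0\sim v_k.\tag{5.2}$$

Assign to each point of $K$ a vertex of the smallest simplex of $P$ containing it. By (5.2), the pullback of $\sim$ is a $\delta$-relation. Tightness gives vertices $\nu(x)$, for $x\in I^n$, with $|\nu(x)-x|<2\delta$ and $\nu(x)\sim\nu(y)$ for close $x,y$. Applying (5.2) along segments extends the last relation to $|x-y|\le2\delta$.

The relation $v\sim\nu(v)$ therefore holds for $v=\nu(x)$. It passes from $u$ to $v$ along any edge of $P$, through the sequence $v\sim u\sim\nu(u)\sim\nu(v)$. Hence it holds for all vertices.

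It follows that any $x,x'\in P_1$ with $|x-x'|<5\delta$ are joined by a path in $P_1\cap B(x,17\delta)$. Indeed, go to vertices $w,w'$ of simplices containing $x,x'$, and follow $\nu$ along $[w,w']$. Also, $P_1$ is $2\delta$-dense in $I^n$.

*Step 2: attaching discs.* By Fact 4.1, $I^n$ collapses simplicially to $P_1$ in a triangulation of mesh less than $\delta$. Stop before the first vertex is removed. What remains is $P_1\cup H$, where $H$ is a forest. The vertices $v\notin P_1$ are ordered so that each has a parent $u$, which is earlier or lies in $P_1$, and $H$ consists of the edges $[u,v]$.

For each vertex $v$ choose $b(v)\in P_1$ within $2\delta$ of $v$, with $b(v)=v$ if $v\in P_1$. For $v\notin P_1$ with parent $u$, Step 1 gives a PL arc $\alpha_v\subset P_1\cap B(v,20\delta)$ from $b(u)$ to $b(v)$, possibly reduced to a point. Put $\Gamma=H\cup\bigcup\alpha_v$.

In the given order, attach to $\Gamma$ an abstract disc $D_v$ along the arc $[v,u]\cup J_u\cup\alpha_v$, and call the rest of its boundary $J_v$. Here $J_u=\{u\}$ if $u\in P_1$. Thus $J_v$ joins $v$ to $b(v)$. Let $\Sigma$ be the resulting polyhedron.

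Triangulate $\Sigma$ with $\Gamma$ full. Place each new vertex of $D_v$ generically in $I^n$ near $v$. Since $n\ge5$, this embeds $\Sigma$ in $I^n$, fixes $\Gamma$, and gives $D_v\subset B(v,20\delta)$. Let $h\colon\Sigma\to I$ be affine on simplices, zero on $\Gamma$, and $1/2$ at the other vertices. Let $\hat\Sigma$ be its graph, and put
$$\Sigma^-=\{(x,t)\mid x\in\Sigma,\ 0\le t\le h(x)\}.$$

*Step 3: five collapses.* We have
$$I^N\ \searrow\ I^n\cup\Sigma^-\ \searrow\ I^n\cup\hat\Sigma\ \searrow\ P_1\cup\hat\Sigma\ \searrow\ P_1\ \searrow\ P,$$
as follows.

1. Triangulate $I^n$ finely, compatibly with $\Sigma$ and $h$. In order of decreasing dimension, collapse the prism over each simplex from the top, down to $\hat\Sigma$ or to $I^n$.
2. In reverse order of the vertices $v$, collapse the $3$-ball of $\Sigma^-$ lying over $D_v$. Its free face is the part over $J_v$.
3. Use $I^n\searrow P_1\cup H$. This is possible because $\hat\Sigma\cap I^n=\Gamma$ and $H\subset\Gamma\subset P_1\cup H$.
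4. In reverse order, collapse the graph over $D_v$ from the edge $[u,v]$, and then the graph over $J_v$ from $v$.
5. Remove the triangles added in Step 1.

In each of the five collapses, every cell meets the polyhedron that remains at the end of that collapse. Every cell has projection of diameter at most $40\delta$. Let $\omega$ be the modulus of continuity of $c$. By (Δ2) and Proposition 4.5,
$$\Delta(P,c\circ\pi)\le\Delta(I^n,c)+5\omega(40\delta)+\omega(\delta).$$
This is less than $\theta$ for small $\delta$. ∎

The next two results use the insertion property to produce tight maps.

**Proposition 5.3** *Let $K\subset I^n$ be a nondegenerate continuum with the insertion property, and let $\kappa\colon I^n\to\mathbb R^m$ be continuous. Let $\Omega$ be a set of paths $\tau\colon I\to I^n$, compact in the uniform metric, with $\tau(0)\in K$ and $|\kappa(\tau(t))-\kappa(\tau(0))|<\varepsilon$ for all $t$. If $\tau\mapsto\tau(1)$ is $\delta/3$-tight, then there is a $\delta$-tight map $f\colon K\to I^n$ with $|\kappa\circ f-\kappa|<\varepsilon$ on $K$.*

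*Proof.* Put $\rho=\delta/10$, and let $\eta\le\rho$ serve $\rho$. Take a finite $\eta/8$-dense set of paths $\tau_j\in\Omega$. Since $K$ has no isolated points, there are pairwise disjoint proper subsets $K_j=K\cap B(o_j,r)$, with $o_j\in K$, lying as close to $\tau_j(0)$ as we wish. Take them within $\eta/8$.

Let $f$ be the identity outside these sets. For $a\in K_j$, put $\chi(a)=1-|a-o_j|/r$, and let $f(a)$ be the point of $I^n$ nearest to $\tau_j(\chi(a))+a-\tau_j(0)$. Then $f$ is continuous, and
$$|f(a)-\tau_j(\chi(a))|\le|a-\tau_j(0)|<\eta/8.$$
If the $K_j$ are close enough to the points $\tau_j(0)$, then $|\kappa\circ f-\kappa|<\varepsilon$.

Let $\sim$ be a $\delta$-relation for $f$. Partition $I$ into equal intervals so that each $\tau_j$ oscillates by less than $\rho$ on any two adjacent ones. The *level* of $a\in K_j$ is the interval containing $\chi(a)$. Call two points of $K_j$ neighbors if their levels are equal or adjacent. Lemma 3.3 and (5.1) give:

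(∗) If two neighbors are joined in $K_j$ by a sequence whose consecutive terms are related neighbors, then they are related.

Any two points in one component of $K_j$ are joined by such a sequence. By the boundary bumping theorem [14, Chapter V], each component contains a point with $\chi=0$. For $a\in K_j$, let $\psi(a)$ be such a point in the component of $a$. Put $\psi(a)=a$ elsewhere. Then $f(\psi(a))=\psi(a)$ is within $\eta/4$ of $a$.

We have $\psi(a)\sim\psi(b)$ for all sufficiently close $a,b$. If both lie in $K_j$, this follows from (∗). If only $a$ does, then $a$ has the lowest level, and $\psi(a)\sim a\sim b$. The remaining case is immediate. By (5.1), the relation $\psi(a)\sim\psi(b)$ survives the undoing of a $\rho$-insertion. Hence it holds whenever $|a-b|<\eta$.

In the component of $o_j$ in $K_j$, choose one point on each level, starting with $\psi(o_j)$ and ending with $o_j$. Consecutive points are related, by (∗). Suppose that $\|\tau_i-\tau_j\|<\eta/2$. Then $|o_i-o_j|<\eta$, so the initial points of the two sequences are related. Advance alternately along the two sequences. The images under $f$ stay within $\rho+\eta<\delta$ of each other, so (5.1) gives $o_i\sim o_j$.

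Finally, put $\xi(\tau)=o_j$, where $\tau_j$ is nearest to $\tau$. Then $|f(\xi(\tau))-\tau(1)|<\delta/3$, and $\xi(\tau)\sim\xi(\tau')$ when $\|\tau-\tau'\|<\eta/4$. Thus $\sim$ pulls back to a $\delta/3$-relation on $\Omega$. If $\sigma$ is as in Definition 5.1 for this relation, then $\xi\circ\sigma$ is as required for $\sim$. ∎

**Proposition 5.4** *Let $K\subset\mathbb R^m$ be a nondegenerate cell-like continuum with the insertion property, and let $\varepsilon>0$. There are a collapsible $m$-dimensional polyhedron $P\supset K$ and a continuous map $\kappa\colon P\to\mathbb R^m$, equal to the identity on $K$, with the following property.*

*Embed $P$ piecewise linearly in $\mathbb R^n$ and extend $\kappa$ continuously. For a sufficiently fine $T$, identify $M=U_T(P)$ with $I^n$ by a homeomorphism. Then, for every $\delta>0$, there is a $\delta$-tight map $f\colon K\to M$ with $|\kappa(f(a))-a|<3\varepsilon$ on $K$.*

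*Proof. Step 1: the polyhedron.* Assume that $0\in K$, and let $Q$ be a cube centered at $0$ with $K$ in its interior. Let $\delta_0\le\varepsilon$ serve $\varepsilon$. By Borsuk's homotopy extension theorem, the inclusion of $K$ in its open $\delta_0/4$-neighborhood extends to a map $\kappa$ from $Q$ into that neighborhood. Choose $r\le\varepsilon$ so that $B(a,r)\subset Q$ and $\kappa(B(a,r))\subset B(a,\varepsilon)$ for $a\in K$. Let $\eta<r$ serve $r$.

Triangulate $\partial Q$ finely. This divides $Q$ into convex *sectors*, namely the cones from $0$ over the top-dimensional simplices. Cut the sector over a simplex $\sigma$ into *slabs*
$$Q_i=\{tx\mid x\in\sigma,\ (i-1)/l\le t\le i/l\},\qquad 1\le i\le l,$$
on which $\kappa$ oscillates by less than $\delta_0/4$. Carry out the following construction separately for each sector.

Choose $a_i\in K$, with $a_1=0$, such that $|\kappa-a_i|<\delta_0/2$ on $Q_i$. Then $|a_i-a_{i-1}|<\delta_0$. Refine $a_1,\dots,a_l$ by $\varepsilon$-insertions to an $\eta$-chain $b_0=0,b_1,\dots,b_k$. After a small perturbation in $K$, its points are distinct. Choose $x\in\sigma$ so that $\gamma=[0,x]$ misses $b_1,\dots,b_k$, and put $x_i=ix/l$. Since $m\ge3$, we can join each $b_{h-1}$ to $b_h$ by a PL arc in $B(b_h,r)$, so that the union $\beta$ of these arcs forms a single arc with $\gamma$.

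Undo the insertions one at a time. For each, attach a new triangle along the two edges at the deleted point. This leaves edges $\alpha_i$ from $a_{i-1}$ to $a_i$. Put $J_1=[0,x_1]$. For $i=2,\dots,l$, attach a new disc $R_i$ along $[x_i,x_{i-1}]\cup J_{i-1}\cup\alpha_i$, and call its free edge $J_i$.

Let $P$ be $Q$ with the cells of all sectors attached. Then $P\searrow Q$. Extend $\kappa$ affinely over the new edges, and over each new cell with values in the convex hull of its boundary values. Give each triangle one of its vertices as base point, give $J_1$ the base point $0$, and give $R_i$ the base point $a_i$. On each of these cells, $\kappa$ stays within $2\varepsilon$ of the base point.

*Step 2: the paths.* A *fan* over $C\subset M$ is a continuous family of paths $(\tau_x)_{x\in C}$ with a common initial point in $K$ and $\tau_x(1)=x$. If $C$ is convex and $\tau$ ends at $v\in C$, we may *prolong* $\tau$ by the segments $[v,x]$. Allotting time $|x-v|/(1+|x-v|)$ to the segment gives a fan with $\tau_v=\tau$. Let $\Omega$ be the union of the following fans.

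- (a) Over each ball $B(a,r)\subset Q$, $a\in K$, take the segments from $a$.
- (b) Over each attached triangle, each $J_1$ and each $R_i$, take a fan given by a contraction of the cell that fixes its base point.
- (c) Over each slab $Q_i$, prolong the path to $x_i$ in the fan over $R_i$, or over $J_1$ if $i=1$.
- (d) Over each convex set $M\cap\sigma$, where $\sigma\in T$ meets $P$, prolong a path from (b) or (c) that ends at a vertex of $\sigma\cap P$.

The set $\Omega$ is compact. If $T$ is fine, its paths satisfy $|\kappa(\tau(t))-\tau(0)|<3\varepsilon$. By Proposition 5.3, it suffices to show that $\tau\mapsto\tau(1)$ is $\delta$-tight for every $\delta$.

*Step 3: reduction to a section.* Let $\sim$ be a $\delta$-relation for this map, and put $\mathcal R=\{(\tau,\tau')\mid\tau(1)=\tau'(1)\}$. By (5.1), the intersection of $\sim$ with $\mathcal R$ is an equivalence relation. Again by (5.1), a pair sufficiently close to $(\tau,\tau')\in\mathcal R$ is related if and only if $\tau\sim\tau'$. So the equivalence relation is open and closed in $\mathcal R$. The quotient $\Lambda$ of $\Omega$ is therefore compact and metrizable, and the endpoint map $\Lambda\to M$ is locally injective.

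It suffices to find a continuous section of this map over $M$. Indeed, by compactness and the preceding observation, any choice of representatives of its values satisfies Definition 5.1.

Every fan defines a continuous section over its set. By local injectivity, *two sections over a connected set that agree at one point agree everywhere*. We use this repeatedly to glue sections.

*Step 4: gluing.* Let $\psi(a)\in\Lambda$ be the class of the constant path at $a\in K$, and let $s_a$ be the section over $B(a,r)$ from (a). By compactness and local injectivity, $s_a(b)=\psi(b)$ for sufficiently close $a,b\in K$. Then $s_a=s_b$ on their common domain. This agreement survives the undoing of an $r$-insertion, since both sections have the value $\psi(c)$ at the inserted point $c$. Hence it holds whenever $|a-b|<\eta$.

For each sector we thus obtain a section over $\beta$ with the value $\psi(b_h)$ at every $b_h$. Add the triangles in their order of attachment, then $J_1,R_2,\dots,R_l$. Each meets the preceding union in a connected set that contains its base point. So the sections from (b) glue to a section $s$ over this union, which contains $\gamma$.

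The section over $Q_i$ from (c) agrees with $s$ at $x_i$, hence on $[x_{i-1},x_i]$. Consecutive slabs meet in a convex set that meets $\gamma$. These sections therefore glue over the sector, with the value $\psi(0)$ at $0$. Any two sectors meet in a convex set containing $0$, so we obtain a section over $Q$. It agrees with each $s$ on the connected set $\gamma\cup\beta$. This gives a section over $P$.

Finally, each section from (d) agrees with it on the simplex $\sigma\cap P$. Two sets $M\cap\sigma$ that intersect do so in a convex set meeting $P$. Hence the sections glue over $M$. ∎

## 6 Compact fixed points: Classification and examples

**Theorem 6.1** *Let $m\ge3$, and let $K\subset\mathbb R^m$ be a cell-like continuum with the insertion property. Then $K$ is homeomorphic to a subset of $\mathbb R^{2m+2}$ without critical points.*

*Proof.* We may assume that $K$ is not a point. We construct numbers $\varepsilon_i\le1/i$, balls $M_i\cong I^n$ and maps $\kappa_i$ as in Proposition 5.4 for $\varepsilon_i$, together with good embeddings $e_i$ of $M_i\times I$. Put
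$$S_i=e_i(M_i\times I),\qquad \ell_i=\kappa_i\circ\operatorname{pr}\circ\, e_i^{-1}\colon S_i\to\mathbb R^m.$$
Start with $\varepsilon_1=1$, with $S_1$ a round ball, and with $\theta_0=1$.

Given stage $i$, choose $0<\theta_i\le\theta_{i-1}/2$ so small that:

- (a) if $y,y'\in S_i$ and $|y-y'|\le8\theta_i$, then $|\ell_i(y)-\ell_i(y')|<\varepsilon_i$;
- (b) every critical point of a compact set within Hausdorff distance $5\theta_i$ of $S_i$ lies within $\varepsilon_i$ of that set.

Condition (b) can be met by Remark 2.3(iii).

Corollary 4.6 gives $c_i\colon M_i\to S_i$ with $\theta_i/2$-dense image, $|\ell_i\circ c_i-\kappa_i|<\varepsilon_i$ and $\Delta(I^n,c_i)<\theta_i$. Take $\delta$ small enough for Proposition 5.2, and a $\delta$-tight map $f_i\colon K\to M_i$ from Proposition 5.4. Put $g_i=c_i\circ f_i$. If $\delta$ is small, then $g_i(K)$ is $\theta_i$-dense in $S_i$. Moreover,
$$|\ell_i(g_i(a))-a|<4\varepsilon_i\qquad(a\in K).\tag{6.1}$$

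Extend $f_i$ to a continuous map $\mathbb R^m\to M_i$, and extend $g_i$ accordingly. Choose $\varepsilon_{i+1}\le1/(i+1)$ so that $|g_i(y)-g_i(a)|<\theta_i$ whenever $a\in K$ and $|y-a|<4\varepsilon_{i+1}$. Let $P$ and $\kappa_{i+1}$ be given by Proposition 5.4 for $\varepsilon_{i+1}$.

Proposition 5.2, applied to $\pi=f_i\circ\kappa_{i+1}$, embeds $P$ in $\mathbb R^n$ with $\Delta(P,g_i\circ\kappa_{i+1})<\theta_i$. By (Δ3), we can choose $M_{i+1}=U_T(P)$ and $e_{i+1}$ so that
$$|y-g_i(\ell_{i+1}(y))|<\theta_i\qquad(y\in S_{i+1}).\tag{6.2}$$
This completes the induction.

Put $y=g_{i+1}(a)$ in (6.2) and use (6.1) at stage $i+1$. We get $|g_{i+1}-g_i|<2\theta_i$ on $K$. So $g_i$ converges uniformly on $K$ to a map $g$ with $|g-g_i|\le4\theta_i$.

If $g(a)=g(b)$, then (a) and (6.1) give $|a-b|<9\varepsilon_i$ for all $i$. Thus $g$ is an embedding. Its image is within Hausdorff distance $5\theta_i$ of every $S_i$. By (b), it has no critical points. ∎

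Combining the two directions gives our main result.

**Theorem 6.2** *For a compact metric space $K$, the following are equivalent.*

(i) *For some Euclidean space $X$, $K$ is homeomorphic to a strictly monotone set $A\subset X\times X$ with $A=G_{F_A}$.*

(ii) *$K$ is homeomorphic to a subset of some Euclidean space that has no critical points.*

(iii) *$K$ is finite-dimensional and cell-like, and has the insertion property.*

*In this case, one may take $\dim X=4\dim K+4$.*

*Proof.* "(i)⇒(iii)": Proposition 3.2. "(iii)⇒(ii)": If $\dim K=0$, then $K$ is a point. Otherwise, embed $K$ in $\mathbb R^{2\dim K+1}$ by the Menger–Nöbeling theorem and apply Theorem 6.1. "(ii)⇒(i)": Remark 2.3(i). ∎

**Corollary 6.3** *Let $K$ be a compact metric space that is locally connected or has dimension at most one. Then $K$ is homeomorphic to a fixed point in some Euclidean space if and only if it is finite-dimensional and cell-like.*

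*Proof.* A one-dimensional continuum is tree-like if all its maps to finite graphs are null-homotopic [2]. This holds for cell-like continua. Now combine Propositions 3.2(i) and 3.4 with Theorem 6.2. ∎

In particular, a compact polyhedron occurs exactly when it is contractible. Every tree-like continuum occurs too, including the pseudo-arc, which contains no arc.

The next example shows that, in Theorem 6.2, neither strictness nor the insertion property can be dropped.

**Example 6.4** There is a compact fixed point without the insertion property.

*Proof.* Let $Y\subset\mathbb R^2$ consist of two disjoint discs of circumference $1$ and the shortest segment between them, also of length $1$. Give $Y$ its path metric $d$. Define $f\colon Y\to Y$ as the identity on the discs. On the segment, let $f$ run at speed $5$ forward along the segment, around the second disc, back along the segment, around the first disc, and forward again.

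Then $f$ is onto and not injective. There is $\rho>0$ such that $d(f(x),f(y))\ge d(x,y)$ whenever $d(x,y)\le2\rho$. Put
$$K=\{(a_j)_{j\ge1}\in Y^{\mathbb N}\mid f(a_{j+1})=a_j\text{ for all }j\}.$$

Choose $\varepsilon$ so that points of $K$ at distance less than $\varepsilon$ satisfy $d(a_1,b_1)\le\rho$. For fixed $i$, consider the condition that $d(a_j,b_j)\le\rho$ for all $j\le i$. It holds for close pairs. It also survives the undoing of an $\varepsilon$-insertion: the resulting distances are at most $2\rho$, hence nonincreasing in $j$, hence at most $\rho$.

A pair that is $(\varepsilon,\eta)$-refinable for all $\eta$ therefore satisfies $d(a_j,b_j)\le d(a_1,b_1)$ for all $j$. But $K$ contains arbitrarily close distinct points with $a_1=b_1$. So the insertion property fails.

Shrinking each disc to a point turns $Y$ into $I$, and $f$ into a map of $I$ that fixes both endpoints. This induces a surjection $a\mapsto\bar a$ from $K$ onto an inverse limit $S$ of arcs. Two of its fibers are the discs, and all others are points. By Theorem 6.1, we may assume that $S\subset\mathbb R^8$ has no critical points. With $X=\mathbb R^8\times\mathbb R^2$, the monotone set
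$$A=\{((\bar a,a_1),(\bar a,0))\mid a\in K\}$$
is homeomorphic to $K$.

A point $z\in\operatorname{conv}A$ has the form $((x,y),(x,0))$, and $\Pi_A(z)$ consists of the points for which $\bar a$ is nearest to $x$. If $z\in\operatorname{conv}\Pi_A(z)$, then $x\in S$. Thus $\Pi_A(z)$ is a single fiber, which is convex, and $z\in A$. By (1.1), $A$ is a fixed point. ∎

**Remark 6.5**

(i) The two conditions cannot be dropped together either. By [12], there is a one-dimensional continuum $L$ containing no arc, with a map onto $I$ whose fibers are pseudo-arcs. Embed the space $K$ of Example 6.4 in a cube $I^k$, and let $K'$ be its preimage in $L^k$. A map with cell-like fibers between finite-dimensional compacta preserves shape [17], so $K'$ is cell-like.

Suppose that a fixed point $A$ is homeomorphic to $K'$. If $p(a-b)=0$ with $a,b\in A$, then (2.1) gives $[a,b]\subset A^{\mu\mu}=A$. Since $K'$ contains no arc, $A$ is strictly monotone. Propositions 3.2 and 3.4 then give $K$ the insertion property, which is false.

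(ii) Plaut conjectured that every compact weakly chained space has a metric without local minima off the diagonal [15, Conjecture 2]. Such a metric implies the insertion property. Indeed, among the nonrefinable pairs at distance at most $\varepsilon/2$, a closest one could be refined by inserting a nearby pair at smaller distance. The space in Example 6.4 is cell-like, hence pointed $1$-movable, hence weakly chained [15, Remark 26]. It is therefore a counterexample.

Our results leave the following questions open.

**Open Problem 6.6** Which cell-like continua without the insertion property are homeomorphic to fixed points? Which spaces occur when $\dim X\ge2$ is prescribed?
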